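\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{fullpage,amssymb,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{open}{Open problem}
\newenvironment{pf}[1][Proof]{\begin{trivlist}\item[\hskip\labelsep{\bfseries #1.}]}{\hfill$\square$\end{trivlist}}

\def\X{\mathcal{X}}
\def\E{\mathbf{E}}
\def\av{\mathrm{av}}
\def\tJ{\mathrm{tJ}}
\def\opt{\Phi_{\mathrm{opt}}}
\def\eps{\epsilon}
\def\one{\mathbf{1}}

\title{$k$-Means++ with Divergences: Sharp Bounds for Relaxed Metrics, Powers of Metrics and Total Jensen Divergences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nielsen and Nock proved that $k$-means++ seeding has expected approximation ratio at most $2U^2(1+V)(2+\log k)$ for any divergence that satisfies the triangle inequality up to a factor $U$ and is symmetric up to a factor $V$.
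We lower this to $U(1+UV)(1+H_{k-1})$, where $H_j$ is the $j$th harmonic number, and show that no bound below $U(1+UV)(1+H_{k-2})$ holds.
When the divergence is the $\ell$th power of a metric with $1\le\ell\le2$, we prove that the worst-case ratio is exactly $2^\ell(1+H_{k-1})$ for every $k$.
For $k$-means in general metric spaces, this closes the gap between the constants $4$ and $4.383$ left by Kaplan and Naori.
Finally, for total Jensen divergences we give an explicit bound that does not depend on the skew parameter and has the optimal order in $k$ and in the Lipschitz constant of the generator.
\end{abstract}

\section{Introduction: Clustering with divergences by seeding}

A divergence on a set $\X$ is a function $D(x:y)\ge0$ that vanishes exactly when $x=y$.
Many divergences have no closed-form centroid, so it is useful to cluster by picking the centers among the data.
We first recall this seeding procedure and the total Jensen divergences, and then review the known guarantees.

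\subsection{Seeding and total Jensen divergences}

Let $S$ be a finite multiset of points of $\X$. For a nonempty finite set $C$ of centers, put
\[
\Phi(C)=\sum_{x\in S}\min_{c\in C}D(x:c),\qquad \opt=\inf_{C\subseteq\X,\ |C|\le k}\Phi(C).
\]
The {\em $k$-means++ seeding} \cite{AV} draws its first seed uniformly from $S$.
Each further seed is $x\in S$ with probability proportional to $\min_{c\in C}D(x:c)$, where $C$ holds the earlier seeds.
If $\Phi(C)=0$, then $C$ no longer changes.
We write $C_s$ for the seeds after $s$ steps, $H_j=\sum_{i=1}^j1/i$ with $H_0=0$, and $a^\pm=\max\{\pm a,0\}$.

For a strictly convex generator $F$ on a convex set $\X\subseteq\mathbb{R}^d$ and $0<\alpha<1$, the skew Jensen divergence and the {\em total Jensen divergence} of Nielsen and Nock \cite{NN} are
\begin{align*}
J_\alpha(p:q)&=\frac{\alpha F(p)+(1-\alpha)F(q)-F(\alpha p+(1-\alpha)q)}{\alpha(1-\alpha)},\\
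\tJ_\alpha(p:q)&=\rho(p,q)J_\alpha(p:q),\qquad
\rho(p,q)=\left(1+\frac{(F(p)-F(q))^2}{\|p-q\|^2}\right)^{-1/2}.
\end{align*}
Their {\em assumption H} asks that $F$ be twice continuously differentiable and that, for some $\nu>0$,\footnote{We take the extreme eigenvalues over the whole domain, since the argument in \cite{NN} compares Hessians at different points. As in \cite{NN}, the domain may be just the convex hull of $S$.}
\[
\nu I\preceq\nabla^2F(p)\preceq K_1\nu I,\qquad (F(p)-F(q))^2\le K_2\|p-q\|^2\qquad(p,q\in\X).
\]

\subsection{Known guarantees: From Euclidean spaces to divergences}

For the squared Euclidean distance, Arthur and Vassilvitskii \cite{AV} proved $\E\,\Phi(C_k)\le8(2+\log k)\opt$.
Makarychev, Reddy and Shan \cite{MRS} replaced $8$ by $5$.
Reddy \cite{Reddy} recently found the exact Euclidean ratio, which is $2(1+H_{k-1})$ for $k\ge19$ and is larger for $2\le k\le18$.

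For a general divergence, suppose that $U,V\ge1$ satisfy
\begin{equation}\label{eq:UV}
D(x:z)\le U\big(D(x:y)+D(y:z)\big),\qquad D(x:y)\le V\,D(y:x)\qquad(x,y,z\in\X).
\end{equation}
The main theorem of \cite{NN} (Theorem~3 there) gives the ratio $2U^2(1+V)(2+\log k)$.
It has since been applied to other dissimilarities \cite{NS,Chord}.
For total Jensen divergences, the values of $U$ and $V$ in \cite{NN} give a constant of order $K_1^6(1+K_2)^3/\eps^3$, with an unspecified $\eps\in(0,1)$.
A direct comparison with the squared Euclidean distance, as is done for Bregman divergences \cite{AB}, gives the order $K_1^2(1+K_2)$.

Kaplan and Naori \cite{KN} studied $D=d^\ell$ for a metric $d$.
They proved the lower bound $2^\ell(1+H_{k-1})$, and matched it for $\ell=1$.
Their upper bound is about $4.383\,(1+H_{k-1})$ for $\ell=2$, and $\min\{4.383,\,3^{\ell-1}+2^\ell\}(1+H_{k-1})$ for $1<\ell<2$.

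\subsection{Outline of the paper}

Section~\ref{sec:results} states the three results.
Section~\ref{sec:budget} reduces the analysis of seeding to an inequality about a single cluster.
Section~\ref{sec:apply} verifies that inequality in each setting, and Section~\ref{sec:lower} gives the lower bounds.
Section~\ref{sec:concl} concludes. Two elementary inequalities are proved in the Appendix.

\section{Seeding bounds: Statements and comparison\label{sec:results}}

The upper bounds below compare the seeds with arbitrary centers in $\X$.
The lower bounds hold even when the optimal centers must belong to $S$, as they do in \cite{NN}.

\begin{theorem}\label{th:UV}
If $D$ satisfies (\ref{eq:UV}), then for all $S$ and $k\ge1$,
\[
\E\,\Phi(C_k)\le U(1+UV)(1+H_{k-1})\,\opt .
\]
For all $U,V\ge1$ and $k\ge2$, the supremum of $\E\,\Phi(C_k)/\opt$ over such instances is at least $U(1+UV)(1+H_{k-2})$.
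\end{theorem}

Under the hypotheses of \cite{NN}, the worst-case ratio is therefore $U(1+UV)(\log k+1+\gamma_{\rm E}+O(1/k))$, where $\gamma_{\rm E}$ is Euler's constant.
The new upper bound is always at most half of the old one. The case $U=V=1$ is the $k$-median bound of \cite{KN}.

A squared metric has $U=2$ and $V=1$, so Theorem~\ref{th:UV} gives the constant $6$ in place of $16$. The full triangle inequality gives more.

\begin{theorem}\label{th:metric}
If $D=d^\ell$ for a metric $d$ and $1\le\ell\le2$, then for all $S$ and $k\ge1$,
\[
\E\,\Phi(C_k)\le2^\ell(1+H_{k-1})\,\opt .
\]
The factor is optimal for every $k$ and every such $\ell$. In particular, the exact approximation ratio of $k$-means++ in general metric spaces is $4(1+H_{k-1})$.
\end{theorem}

The upper bound is new for all $1<\ell\le2$.

\begin{remark}
Theorem~\ref{th:metric} covers the Jensen divergences whose square root is a metric, such as the log-determinant and quantum Jensen--Shannon divergences on positive definite matrices \cite{Sra1,Sra2}.
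The total Jensen--Shannon divergence is not of this kind \cite{NN}, so total Jensen divergences need their own bound.
\end{remark}

\begin{theorem}\label{th:tJ}
Let $D=\tJ_\alpha$ with $0<\alpha<1$. Under assumption H, for all $S$ and $k\ge1$,
\[
\E\,\Phi(C_k)\le112\,K_1\log(1+2K_1)\sqrt{1+K_2}\;(1+H_{k-1})\,\opt .
\]
For all $\alpha$, $K_2>0$ and $k\ge1$, the supremum of the ratio over such instances is at least $\sqrt{1+K_2/2}\,(1+H_{k-1})$, already for $K_1=1$.
\end{theorem}

For fixed $K_1$, the ratio is thus $\Theta(\sqrt{1+K_2}\,(1+\log k))$. We do not claim that the dependence on $K_1$ is optimal.

\section{Cluster budgets: A criterion for the harmonic bound\label{sec:budget}}

The classical analysis \cite{AV,Das} regards an optimal cluster as closed once it receives a seed.
Kaplan and Naori \cite{KN}, building on \cite{KNR}, close it only with a probability that depends on the seed. They require the expected cost of the cluster at closing to fit within a budget.
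They also observe that it is best to reject the worst seeds first, but do not obtain a direct tight analysis of that rule.
Reddy \cite{Reddy} uses the fact that later seeds repair a poor first one.

We keep the random closing of \cite{KN} but drop the requirement at closing.
The closing coins do not influence the seeds, so we can average over them.
A cluster may then exceed its budget, provided that it is still open with a large enough conditional probability.
Later seeds pay this probability off.

\subsection{Admissible budgets}

Fix a nonempty cluster $A\subseteq S$.
We write $\av[\cdot]$ for the mean over $A$; if two indices $x,y$ occur, they range independently over $A$.
Given a number $\beta\ge0$ and a nonempty set of seeds $C\subseteq S$, put
\[
\phi_x=\min_{c\in C}D(x:c),\qquad e=\av[\phi_x]-\beta,\qquad e_y=\av_x\big[\min\{\phi_x,D(x:y)\}\big]-\beta .
\]
Thus $e$ is the {\em excess} of $A$ over the budget $\beta$, and $e_y\le e$ is its excess after the seed $y$ is added.

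A {\em profile} for $\beta$ is a nondecreasing function $u:\mathbb{R}\to[0,\infty)$ that vanishes on $(-\infty,0]$, such that for $e>0$ we have $e\le u(e)\le e+\beta$ and $h(e)=e/u(e)$ is nondecreasing.
We set $h=0$ on $(-\infty,0]$. For $\lambda>0$ define
\[
\psi_\lambda(e)=\frac{e}{\max\{\lambda,u(e)\}}=
\begin{cases}e/\lambda,&e\le0,\\ \min\{e/\lambda,h(e)\},&e>0.\end{cases}
\]
This function is nondecreasing.

\begin{definition}
The budget $\beta$ is {\em admissible} for $A$ if $\av[D(x:y)]\le\beta$ and there is a profile such that
\begin{equation}\label{eq:crit}
\av\big[\phi_y\,\psi_\lambda(e_y)\big]\le(e+\beta)h(e)-e
\end{equation}
for all $\lambda>0$ and all $C$ with $e>0$.
\end{definition}

When $h(e)=1$, the right-hand side of (\ref{eq:crit}) is $\beta$.

\begin{proposition}\label{pr:main}
Partition $S$ into at most $k$ clusters $A$, with admissible budgets $\beta_A$. Then
\[
\E\,\Phi(C_k)\le(1+H_{k-1})\sum_A|A|\,\beta_A .
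\]
\end{proposition}

\subsection{Closing probabilities}

For $m\in[0,1]$ define
\[
Z(m,e)=\begin{cases}e,&e\le0,\\ e\,\big(1-m/h(e)\big)^+,&e>0.\end{cases}
\]
This function is nondecreasing in $e$, and convex and nonincreasing in $m$. Moreover,
\begin{equation}\label{eq:Z}
Z(0,e)=e,\qquad Z(1,e)\le0,\qquad Z(m,e)\ge e-m\,u(e).
\end{equation}
Below, $m$ will be the probability that the cluster is open, and $\pi_y$ the probability that it stays open when $y$ is drawn.

\begin{lemma}\label{le:coins}
Let $\beta$ be admissible for $A$. For each $C$ there are numbers $\pi_y\in[0,1]$, $y\in A$, such that
\begin{align}
\av[\phi_y(1-\pi_y)]&=u(e),\label{eq:rate}\\
\av[\phi_y\,Z(m\pi_y,e_y)]&\le\av[\phi_y]\,Z(m,e)\qquad\text{for all }m\in[0,1].\label{eq:super}
\end{align}
\end{lemma}

\begin{pf}
If $e\le0$, take $\pi_y=1$. Now let $e>0$, and let $\E_y$ be the mean over $y\in A$ with weights proportional to $\phi_y$.
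We first find $\theta_y\in[0,1]$, equal to $0$ whenever $e_y\le0$, such that
\begin{equation}\label{eq:theta}
\E_y[(1-\theta_y)e_y]\le0,\qquad \E_y[\theta_yh(e_y)]\le h(e)\left(1-\frac{u(e)}{e+\beta}\right).
\end{equation}
If $\E_y[e_y]\le0$, take $\theta_y=0$.
Otherwise, go through the points with $e_y>0$ in decreasing order of $e_y$, raising each $\theta_y$ continuously from $0$ to $1$.
Stop when $\E_y[(1-\theta_y)e_y]=0$, and let $\lambda>0$ be the value of $u(e_y)$ at the last point raised.
Then $\theta_y=1$ if $u(e_y)>\lambda$, and $\theta_y=0$ if $u(e_y)<\lambda$. Hence for every $y$,
\[
\theta_yh(e_y)+(1-\theta_y)e_y/\lambda=\psi_\lambda(e_y).
\]
Taking $\E_y$ and using (\ref{eq:crit}) proves (\ref{eq:theta}).

The numbers $\theta_yh(e_y)/h(e)$ lie in $[0,1]$, because $e_y\le e$.
By (\ref{eq:theta}), we can increase them to numbers $\pi_y\in[0,1]$ with $\E_y[\pi_y]=1-u(e)/(e+\beta)$. This is (\ref{eq:rate}).

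If $m\ge h(e)$, then $m\pi_y\ge\theta_yh(e_y)$, so $Z(m\pi_y,e_y)\le(1-\theta_y)e_y$.
Since $Z(m,e)=0$, (\ref{eq:super}) follows from (\ref{eq:theta}).
If $m=0$, it follows from $e_y\le e$.
On $[0,h(e)]$, the left-hand side of (\ref{eq:super}) is convex in $m$ and the right-hand side is affine, so the inequality holds there too.
\end{pf}

\subsection{Proof of Proposition~\ref{pr:main}}

Add empty clusters so that there are exactly $k$.
The cluster of the first seed is {\em closed}, and the others start {\em open}.
When a later seed $y$ falls in an open cluster, that cluster stays open with the probability $\pi_y$ of Lemma~\ref{le:coins}, computed from the earlier seeds. Otherwise it closes for good.
Each decision uses a fresh coin.

After $s$ steps, give each open cluster the mass $M_A=|A|\,u_A(e_A)$, where $u_A$ is its profile and $e_A$ its current excess. Empty clusters have mass $0$. Put
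\[
M_s=\sum_{A\text{ open}}M_A,\qquad W_s=\Phi(C_s)-M_s\ge0 .
\]
By (\ref{eq:rate}), the next step closes the open cluster $A$ with probability $M_A/\Phi(C_s)$. It closes no cluster with probability $W_s/\Phi(C_s)$.

{\em Bounding $\E W_s$.}
Let $m_A$ be the conditional probability that $A$ is open, given the sequence of seeds so far.
A seed $y\in A$ changes $(m_A,e_A)$ to $(m_A\pi_y,e_y)$.
A seed outside $A$ keeps $m_A$ and does not increase $e_A$.
By (\ref{eq:super}), $Z(m_A,e_A)$ is a supermartingale with respect to the seeds.

If the first seed is outside $A$, then $m_A=1$ and $Z(m_A,e_A)\le0$.
If it is in $A$, it is uniform there and $m_A=0$, so $Z(m_A,e_A)$ has conditional mean $\av[D(x:y)]-\beta_A\le0$.
Thus $\E Z(m_A,e_A)\le0$ at every step. By (\ref{eq:Z}),
\begin{equation}\label{eq:W}
\E W_s=\sum_A|A|\;\E\big[\beta_A+e_A-m_Au_A(e_A)\big]\le\sum_A|A|\beta_A\qquad(1\le s\le k).
\end{equation}

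{\em Bounding $\E M_k$.}
This part is the potential argument of \cite{AV,Das}.
After $s$ steps, let $j$ be the number of open clusters and let $t=k-s$.
At most one cluster closes per step, so $j\ge t$.
Put $\Psi_s=(1-t/j)M_s$, or $\Psi_s=0$ if $j=0$. Then $\Psi_1=0$ and $\Psi_k=M_k$.

Let $t\ge1$, and condition on all past seeds and coins.
Masses never increase, because profiles are nondecreasing.
If no cluster closes, then $\Psi_{s+1}\le\Psi_s+M_s/j$.
If $A$ closes and $j\ge2$, then $\Psi_{s+1}\le\frac{j-t}{j-1}(M_s-M_A)$, and the Cauchy--Schwarz inequality gives
\[
\sum_{A\text{ open}}M_A\,\frac{j-t}{j-1}\,(M_s-M_A)\le\frac{j-t}{j-1}\left(M_s^2-\frac{M_s^2}{j}\right)=M_s\Psi_s .
\]
If $A$ closes and $j=1$, then $\Psi_{s+1}=0$.
So the conditional expected increase of $\Psi_s$ is at most $W_sM_s/(j\,\Phi(C_s))\le W_s/t$. The bound $W_s/t$ also holds when $\Phi(C_s)=0$, as all the quantities then vanish. Therefore
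\[
\E\,\Phi(C_k)=\E W_k+\E\Psi_k\le\E W_k+\sum_{s=1}^{k-1}\frac{\E W_s}{k-s},
\]
and (\ref{eq:W}) completes the proof. \hfill$\square$

\section{Upper bounds: Three families of admissible budgets\label{sec:apply}}

Take any $k$ centers in $\X$ and assign each point to its best center.
By Proposition~\ref{pr:main}, the ratio is at most $\Gamma(1+H_{k-1})$ if $\Gamma\,\av[D(x:c)]$ is admissible for every cluster $A$ with center $c$.
If $\av[D(x:c)]=0$, then $A$ consists of copies of $c$, and $\beta=0$ is admissible with $u(e)=e^+$.
Otherwise we may normalize $\av[D(x:c)]$ as we like, because admissibility is preserved when $D$ and $\beta$ are scaled together.

\subsection{Relaxed triangle and symmetry inequalities}

We prove the upper bound of Theorem~\ref{th:UV}.
Put $r_x=D(x:c)$, normalized by $\av[r_x]=1$. Take $\beta=U(1+UV)$ and $u(e)=e^+$.
By (\ref{eq:UV}),
\begin{equation}\label{eq:pair}
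D(x:y)\le U(r_x+Vr_y),\qquad \phi_x\le U\phi_y+U^2(r_x+Vr_y).
\end{equation}
Hence $\av[D(x:y)]\le U(1+V)\le\beta$ and $e_y\le UV(r_y-U)$.
It suffices to prove $\av[\phi_y\psi_y]\le\beta$ for
\[
\psi_y=\min\{1,\;UV(r_y-U)/\lambda\}.
\]

Let $P=\av[\psi_y^+]$ and $N=\av[\psi_y^-]$. We may assume $P>0$.
The number $s=\av[(r_y-U)^+]$ is at most $1$, so $\av[(r_y-U)^-]=s+U-1\ge Us$. It follows that $N\ge UP$.

Since $\psi_y^-$ is a nonincreasing function of $r_y$, Chebyshev's sum inequality gives $\av[\psi_y^-r_y]\le N$.
Put $\tau=\av[\psi_y^-\phi_y]/N$.
Averaging the second inequality of (\ref{eq:pair}) over $y$ with weights $\psi_y^-/N$ gives $\phi_x\le U\tau+U^2(r_x+V)$. Thus
\[
\av[\phi_x\psi_x]\le(UP-N)\tau+U^2\av[\psi_x^+(r_x+V)]\le U^2(1+VP).
\]
Markov's inequality gives $P\le\av[\one_{r_x>U}]\le1/U$.
Finally, $U^2+UV\le\beta$, since the difference is $U(U-1)(V-1)$. \hfill$\square$

\subsection{Powers of a metric}

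We prove the upper bound of Theorem~\ref{th:metric}.
The case $\ell=1$ follows from Theorem~\ref{th:UV}, so let $1<\ell\le2$. Put
\[
\eps=2-\ell\in[0,1),\qquad q=\frac1{1-\eps}=\frac1{\ell-1}.
\]
For squared metrics, $\eps=0$ and $q=1$, and Step 4 below is not needed.

Define $r_x\ge0$ by $r_x^2=2^{\ell-2}d(x,c)^\ell$, and normalize by $\av[r_x^2]=1$.
We must show that $\beta=4$ is admissible. Let
\[
Q(a,b)=(1-\eps)(a+b)^2+2\eps(a^2+b^2)=(a+b)^2+\eps(a-b)^2 .
\]
By H\"older's inequality, $\ell\mapsto\big((a^{2/\ell}+b^{2/\ell})/2\big)^\ell$ is log-convex, hence convex.
Interpolating between $\ell=1$ and $\ell=2$, and using the triangle inequality, we get
\begin{equation}\label{eq:Q}
D(x:y)\le4\left(\frac{r_x^{2/\ell}+r_y^{2/\ell}}2\right)^{\ell}\le Q(r_x,r_y)\le2r_x^2+2r_y^2 .
\end{equation}
In particular, $\av[D(x:y)]\le4$. For $e>0$ we use the profile
\[
u(e)=\max\left\{e,\;2+\frac{7e}{24}\right\},\qquad h(e)=\min\left\{1,\;\frac{e}{2+7e/24}\right\}.
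\]
Here $h(e)=1$ exactly when $e\ge e_*=48/17$. Since $h$ is concave on $[0,\infty)$, each $\psi_\lambda$ is concave on $\mathbb{R}$.

\medskip
{\em Step 1: Small excess, $0<e\le e_*$.}
We first show that a new seed halves the excess on average.
(A Euclidean form of this fact appears in \cite{Reddy}, and the symmetrization follows \cite{MRS}.)
By symmetry of $D$ and (\ref{eq:Q}),
\begin{align*}
\phi_y\min\{\phi_x,D(x:y)\}+\phi_x\min\{\phi_y,D(x:y)\}
&\le\phi_x\phi_y+\min\{\phi_x,\phi_y\}D(x:y)\\
&\le\phi_x\phi_y+2\phi_yr_x^2+2\phi_xr_y^2 .
\end{align*}
Averaging gives $2\,\av[\phi_y(e_y+4)]\le(e+4)^2+4(e+4)$, that is, $\av[\phi_ye_y]\le(e+4)\,e/2$.
Jensen's inequality now yields
\[
\av[\phi_y\psi_\lambda(e_y)]\le(e+4)\psi_\lambda(e/2)\le(e+4)h(e/2).
\]
Since $e\le e_*<144/49$,
\[
h(e)-h(e/2)=\frac{e}{4+\frac78e+\frac{49}{1152}e^2}\ge\frac e{4+e}.
\]
This proves (\ref{eq:crit}).

\medskip
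{\em Step 2: Large excess, $e>e_*$.}
Now the right-hand side of (\ref{eq:crit}) is $4$. Put $\mu=\av[r_x]$, $\sigma^2=1-\mu^2$ and
\begin{equation}\label{eq:v}
v(b)=\av[Q(r_x,b)]-4=(1+\eps)b^2+2(1-\eps)\mu b-(3-\eps).
\end{equation}
The function $v$ is increasing on $[0,\infty)$, and $\av[v(r_y)]=-2\sigma^2/q$.
By (\ref{eq:Q}), $e_y\le v(r_y)$. So it suffices to prove $\av[\phi_y\psi_y]\le4$ for $\psi_y=\psi_\lambda(v(r_y))$.

Let $A_+$ be the set of points with $v(r_x)>0$, and let $A_-$ be the rest of $A$.
We may assume that $A_+$ is nonempty. Then $\sigma>0$, since otherwise $v(r_x)=0$ for all $x$.
Put $P=\av[\psi_x^+]>0$ and $N=\av[\psi_y^-]$. As $\psi_y\le v(r_y)/\lambda$,
\begin{equation}\label{eq:gap}
N-P\ge\frac{2\sigma^2}{q\lambda}>0 .
\end{equation}
Define
\[
\eta=1-\frac PN\in(0,1),\qquad X=\frac1{4N}\av\big[\psi_x^+\psi_y^-\,Q(r_x,r_y)\big].
\]

As in the Euclidean argument of \cite{Reddy}, we compare outer points with inner ones through the triangle inequality, here $\phi_x^{1/\ell}\le\phi_y^{1/\ell}+d(x,y)$.
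By convexity, $(s+t)^\ell\le\omega^{1-\ell}s^\ell+(1-\omega)^{1-\ell}t^\ell$ for $s,t\ge0$ and $0<\omega<1$.
The choice $\omega=(P/N)^q$ gives
\[
\phi_x\le\frac NP\,\phi_y+\big(1-(1-\eta)^q\big)^{-1/q}\,Q(r_x,r_y).
\]
Multiply by $\psi_x^+\psi_y^-/N$ and average. This gives $\av[\phi_x\psi_x]\le4X\big(1-(1-\eta)^q\big)^{-1/q}$.
It remains to prove
\begin{equation}\label{eq:goal}
X^q\le1-(1-\eta)^q .
\end{equation}

\medskip
{\em Step 3: Comparing $X$ with $\eta$.}
We use the following inequality, proved in the Appendix.

\begin{lemma}\label{le:A}
If $0\le a\le\mu$, $b\ge0$ and $v(a)\le0<v(b)$, then
\[
-h(v(b))\,v(a)\,Q(a,b)\le(8+4\eps)(b-a)^2 .
\]
\end{lemma}

Fix $x\in A_+$ and $b=r_x$, and consider
\[
G(a)=-h(v(b))\,v(a)\,Q(a,b)-(8+4\eps)(b-a)^2\qquad(a\ge0).
\]
The quantities $v'$, $v''$, $Q$ and $\partial_aQ$ are nonnegative, while $v\ge-3$, $0\le\partial_a^2Q\le4$ and $0\le h\le1$.
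Hence $G''\le12-16<0$.

The set $A_-$ holds the points with the smallest values of $r_y$.
So the mean $\bar a$ of $r_y$ over $A_-$ satisfies $\bar a\le\mu$ and $v(\bar a)\le0$.
By Jensen's inequality and Lemma~\ref{le:A}, the mean of $G(r_y)$ over $A_-$ is at most $G(\bar a)\le0$.
We have $\psi_x^+\le h(v(r_x))$, and $\psi_y^-=-v(r_y)/\lambda$ on $A_-$. Therefore
\[
4\lambda NX\le(8+4\eps)\,\av\big[\one_{x\in A_+}\one_{y\in A_-}(r_x-r_y)^2\big]\le(8+4\eps)\sigma^2 .
\]
The last step holds because the middle average is at most half of $\av[(r_x-r_y)^2]=2\sigma^2$.
Together with (\ref{eq:gap}), this gives
\begin{equation}\label{eq:Xeta}
X\le(1+\eps/2)\,q\eta .
\end{equation}
For $\ell=2$, this is (\ref{eq:goal}), and the proof is complete.

\medskip
{\em Step 4: Exponents below two.}
We also need an absolute bound on $X$. It rests on a second inequality, proved in the Appendix.

\begin{lemma}\label{le:B}
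If $0\le a<1<b$, then
$\min\{1,b^2-1\}\,Q(a,b)\,(1-a^2)\le(1.6+0.4\eps)(b^2-a^2)$.
\end{lemma}

Since $v(b)\le2(b^2-1)$ and $h(e)\le\min\{1,e/2\}$ for $e>0$, every $x\in A_+$ has $r_x>1$ and $\psi_x^+\le\min\{1,r_x^2-1\}$.
Let $a$ be the root mean square of $r_y$ over $A_-$. Then $a<1$ and $\av[\one_{x\in A_+}(r_x^2-a^2)]=1-a^2$.

On $A_-$, the weight $\psi_y^-$ decreases with $r_y$, while $Q(r_y,b)$ increases.
By Chebyshev's sum inequality, $\av_y[\psi_y^-Q(r_y,b)]/N$ is at most the plain mean of $Q(r_y,b)$ over $A_-$.
That mean is at most $Q(a,b)$, because $\bar a\le a$. Lemma~\ref{le:B} now gives
\[
4X\le\av\big[\one_{x\in A_+}\min\{1,r_x^2-1\}\,Q(a,r_x)\big]\le1.6+0.4\eps .
\]
So $X\le0.4(1+\eps/4)$. As $\log2.5>0.9$,
\begin{equation}\label{eq:logX}
\log(1/X)\ge0.9-\eps/4\ge(1-\eps)(0.9+0.1\eps)\ge(1/2+X)/q .
\end{equation}
Next, $q-1=\eps q$, so $(1-\eta)^{q-1}\le\exp(-\eps q\eta)\le1/(1+\eps q\eta)$.
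Using this, then (\ref{eq:Xeta}), and then (\ref{eq:logX}), we obtain
\[
1-(1-\eta)^q\ge\frac{q\eta}{1+\eps q\eta}\ge\frac{X}{1+\eps(1/2+X)}\ge X\exp\big(-\eps(1/2+X)\big)\ge X^{1+\eps q}=X^q .
\]
This is (\ref{eq:goal}). \hfill$\square$

\subsection{Total Jensen divergences}

We prove the upper bound of Theorem~\ref{th:tJ}.
Let $f=F/\nu$, let $J$ be the $\alpha$-skew Jensen divergence of $f$, and let $\rho$ still be the conformal factor of $F$.
We may work with $D=\rho J=\tJ_\alpha/\nu$. Put
\[
g=\sqrt{1+K_2},\quad \kappa=K_1\log(1+2K_1)\ge K_1,\quad
\Lambda(p,q)=\frac{\|p-q\|^2}2+\frac{\|\nabla f(p)-\nabla f(q)\|^2}{2\kappa}.
\]
Then $1/g\le\rho\le1$, and $\sqrt\Lambda$ is a metric.

\begin{lemma}\label{le:lift}
For $p,q\in\X$, we have $\frac12\Lambda(p,q)\le J(p:q)\le\sqrt\kappa\,\Lambda(p,q)$ and $J(p:q)\le\frac{K_1}2\|p-q\|^2$.
\end{lemma}

\begin{pf}
Let $\delta=p-q$ and $w(s)=\delta^\top\nabla^2f(q+s\delta)\,\delta$, so that $\|\delta\|^2\le w(s)\le K_1\|\delta\|^2$.
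Integration by parts gives
\[
J(p:q)=\int_0^1\tau(s)w(s)\,ds,\qquad\tau(s)=\min\left\{\frac s\alpha,\frac{1-s}{1-\alpha}\right\}.
\]
If $s$ is uniform on $[0,1]$, then so is $\tau(s)$.
Hence $\frac12\|\delta\|^2\le J(p:q)\le\frac{K_1}2\|\delta\|^2$. Also
\[
J(p:q)\le\int_0^1w=\langle\delta,\nabla f(p)-\nabla f(q)\rangle\le\sqrt\kappa\,\Lambda(p,q).
\]
Finally, $\|\nabla^2f(q+s\delta)\,\delta\|^2\le K_1w(s)$. The Cauchy--Schwarz inequality gives
\[
\|\nabla f(p)-\nabla f(q)\|^2\le K_1\int_0^1\left(\tau+\frac1{2K_1}\right)w\,ds\int_0^1\frac{ds}{\tau+\frac1{2K_1}}
\le2\kappa\,J(p:q).
\]
Thus $\Lambda(p,q)\le2J(p:q)$.
\end{pf}

The next inequality does not involve $K_2$. This is why the conformal factor is paid for only once.

\begin{lemma}\label{le:three}
For $x,y,z\in\X$, we have $D(y:z)\min\{D(x:z),D(x:y)\}\le14\kappa\,\Lambda(x,y)\,D(x:z)$.
\end{lemma}

\begin{pf}
The left-hand side vanishes unless the three points are distinct.
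If $\|x-z\|\le\|x-y\|$, then $D(y:z)\le2K_1\|x-y\|^2\le4\kappa\Lambda(x,y)$, which suffices.

Suppose that $\|x-z\|>\|x-y\|$.
The quantity $\|p-q\|/\rho(p,q)$ is the Euclidean distance between $(p,F(p))$ and $(q,F(q))$.
Its triangle inequality and $\rho\le1$ give
\[
\frac{\rho(x,y)\rho(y,z)}{\rho(x,z)}\le\frac{\|x-y\|+\|y-z\|}{\|x-z\|}\le3 .
\]
By Lemma~\ref{le:lift}, $J(y:z)\le2\sqrt\kappa\,(\Lambda(x,y)+\Lambda(x,z))\le2\sqrt\kappa\,\Lambda(x,y)+4\sqrt\kappa\,J(x:z)$. Therefore
\begin{align*}
D(y:z)\min\left\{1,\frac{D(x:y)}{D(x:z)}\right\}
&\le J(y:z)\min\left\{1,\frac{3J(x:y)}{J(x:z)}\right\}\\
&\le2\sqrt\kappa\,\Lambda(x,y)+12\sqrt\kappa\,J(x:y)\le14\kappa\,\Lambda(x,y).
\end{align*}
\end{pf}

Now put $r_x=D(x:c)$ and $\beta=112\kappa g\,\av[r_x]$. By Lemma~\ref{le:lift},
\[
\Lambda(x,y)\le2\Lambda(x,c)+2\Lambda(y,c)\le4g(r_x+r_y).
\]
Since $D(x:y)\le\sqrt\kappa\,\Lambda(x,y)$, we have $\av[D(x:y)]\le\beta$.

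Consider the product $\phi_y\min\{\phi_x,D(x:y)\}$. It is at most $\sqrt\kappa\,\Lambda(x,y)\phi_y$.
It is also at most $14\kappa\Lambda(x,y)\phi_x$, by Lemma~\ref{le:three} with $z$ the seed that serves $x$. Hence
\[
\phi_y\min\{\phi_x,D(x:y)\}\le56\kappa g\,\min\{\phi_x,\phi_y\}(r_x+r_y)\le56\kappa g\,(\phi_yr_x+\phi_xr_y).
\]
Averaging gives $\av[\phi_ye_y]\le0$.
As $\psi_\lambda(e_y)\le e_y/\lambda$, condition (\ref{eq:crit}) holds with $u(e)=e^+$. \hfill$\square$

\section{Lower bounds: One cluster and distant points\label{sec:lower}}

We describe instances with positive weights on the points.
Each has more than $k$ distinct points, so its ratio is continuous in the weights and in the divergence values.
Weights can therefore be replaced by integer multiplicities, with an arbitrarily small loss.

We obtain the harmonic factor by adding distant points, as in \cite{KN,Reddy}.
To a fixed weighted set $T$, add points $f_1,\dots,f_n$, each of weight $w/L$.
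We require that as $L\to\infty$, for $x\in T$ and $i\ne j$,
\[
D(f_i:x)/L\to1,\qquad D(x:f_i)\to\infty,\qquad D(f_i:f_j)\ge L .
\]
In the limit, no $f_i$ is the first seed. Each $f_i$ costs $w$ until it is drawn, and drawing it changes no other cost.

Suppose that $n$ draws remain, no $f_i$ has been drawn, and $T$ has cost $\xi$.
The remaining draws pick all the $f_i$ with probability $\Pi=\prod_{j=1}^n\frac{jw}{jw+\xi}$. Otherwise, some $f_i$ is left out.
So the expected final cost is at least
\begin{equation}\label{eq:pad}
\xi\,\Pi+w(1-\Pi)\ \longrightarrow\ \xi(1+H_n)\qquad(w\to\infty).
\end{equation}

\begin{pf}[Lower bound of Theorem~\ref{th:UV}]
Let $T=\{o,p,q,z\}$, with weights $1,N,1,N'$, where $N\ge1$. Let $n=k-2$ and $R\ge UV$. Define
\begin{gather*}
D(o:p)=D(p:o)=N^{-2},\qquad D(q:o)=1,\qquad D(o:q)=V,\\
D(q:p)=U,\qquad D(p:q)=UV .
\end{gather*}
In both directions, $z$ is at divergence $R$ from $o$ and $p$ and $UR$ from $q$, and each $f_i$ is at divergence $L\ge UR$ from every other point.

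The second inequality of (\ref{eq:UV}) is clear. For the first, consider three distinct points.
If one of them is an $f_i$, the right-hand side is at least $L$. Otherwise, if one is $z$, it is at least $UR$. In both cases it dominates the left-hand side.
Within $\{o,p,q\}$, divergences from $q$ lie in $[1,U]$, divergences to $q$ lie in $[V,UV]$, and the other two are at most $1$.
This gives the inequality whether $q$ is the first, last or middle point.

The centers $o,z,f_1,\dots,f_n$ cost $1+1/N$.
Let $L\to\infty$, then $N'\to\infty$, and then $R\to\infty$.
In the limit, the first seed is $z$.
The second is $p$ with probability $N/(N+1+U)$, leaving $\xi\ge U$.
It is $q$ with probability $U/(N+1+U)$, leaving $\xi\ge NUV$.
Apply (\ref{eq:pad}) and let $N\to\infty$. The limiting ratio is at least $(U+U^2V)(1+H_{k-2})$.
\end{pf}

\begin{pf}[Lower bound of Theorem~\ref{th:metric}]
This bound is due to \cite{KN}; we include it for completeness.
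Let $T$ be a star with $N$ leaves, unit edges and unit weights.
Let $n=k-1$, and put each $f_i$ at distance $L^{1/\ell}$ from every other point.
The optimum is at most $N$.
With probability $N/(N+1)$, the first seed is a leaf and leaves $\xi\ge2^\ell(N-1)$.
Apply (\ref{eq:pad}) and let $N\to\infty$.
\end{pf}

\begin{pf}[Lower bound of Theorem~\ref{th:tJ}]
Let $\mathbf b_1,\dots,\mathbf b_{k+1}$ be an orthonormal basis of $\mathbb{R}^{k+1}$, and let $0<\gamma^2<K_2$.
Take $F(x)=\gamma\langle x,\mathbf b_2\rangle+\zeta\|x\|^2$.
On any fixed compact convex domain, assumption H holds with $K_1=1$ for all small $\zeta>0$. As $\zeta\to0$,
\[
\frac{\tJ_\alpha(p:q)}\zeta\ \longrightarrow\ D(p:q)=\|p-q\|^2\left(1+\gamma^2\frac{\langle p-q,\mathbf b_2\rangle^2}{\|p-q\|^2}\right)^{-1/2}.
\]
So it suffices to give finite instances for this $D$.

Let $T$ consist of $\pm\mathbf b_1$, each of weight $N$, and $\mathbf b_2$, of weight $1$.
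Let $n=k-1$ and $f_i=\sqrt L\,\mathbf b_{i+2}$.
The centers $\mathbf b_2,f_1,\dots,f_n$ cost at most $4N/\sqrt{1+\gamma^2/2}$.
With probability $2N/(2N+1)$, the first seed is $\pm\mathbf b_1$ and leaves $\xi\ge4N$.
Apply (\ref{eq:pad}), and let $N\to\infty$ and $\gamma^2\to K_2$.
\end{pf}

\section{Conclusion\label{sec:concl}}

We determined the worst-case ratio of $k$-means++ seeding under the relaxed triangle and symmetry inequalities, up to an additive term $U(1+UV)/(k-1)$.
For powers of a metric with exponent between $1$ and $2$, we determined it exactly.
For total Jensen divergences, we found its order in $k$ and $K_2$.
All three upper bounds come from the single-cluster criterion (\ref{eq:crit}). Two questions remain.

\begin{open}
For which $\ell>2$ is the metric ratio still $2^\ell(1+H_{k-1})$ for every $k$?
This fails for large $\ell$, since the ratio for $k=2$ is at least $3^\ell/4$ for integer $\ell$ \cite{KN}.
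\end{open}

\begin{open}
What is the optimal joint dependence on $K_1$, $K_2$ and $\alpha$ in Theorem~\ref{th:tJ}?
\end{open}

\appendix

\section*{Proofs: Two elementary inequalities}

\begin{pf}[Proof of Lemma~\ref{le:A}]
We first prove that for $e>0$ and $0\le t<1/2$,
\begin{equation}\label{eq:scalar}
3h(e)(1-4t^2-et^2)\le8p(t),\qquad\text{where }p(t)=(1-t^2)(1-2t)^2 .
\end{equation}
For $e\ge e_*$ the left-hand side is nonincreasing in $e$, so assume $e\le e_*$.
Then $8/h(e)=16/e+7/3$, and (\ref{eq:scalar}) reads
\begin{equation}\label{eq:scalar2}
3et^2+\left(\frac{16}e+\frac73\right)p(t)-3(1-4t^2)\ge0 .
\end{equation}

{\em Case $t\ge0.3$.}
By the inequality of arithmetic and geometric means,
\[
3et^2+16p(t)/e\ge8t\sqrt{3(1-t^2)}\,(1-2t).
\]
After dividing by $1-2t$, it suffices to show that
\[
\chi(t)=8t\sqrt{3(1-t^2)}+\tfrac73(1-t^2)(1-2t)-3(1+2t)
\]
is nonnegative on $[0.3,0.5]$. On this interval,
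\[
\chi''(t)=-8\sqrt3\,\frac{t(3-2t^2)}{(1-t^2)^{3/2}}+28t-\frac{14}3\le(28-20\sqrt3)\,t<0 .
\]
So it is enough to check the endpoints.
We have $\chi(0.5)=0$. Since $\sqrt{2.73}>1.65$, we also have $\chi(0.3)>3.96+0.849-4.8>0$.

{\em Case $t\le0.3$.}
Here $p(t)\ge p(0.3)=0.1456$, and $e^2\le e_*^2<8$.
The derivative in $e$ of the left-hand side of (\ref{eq:scalar2}) is therefore at most $0.27-0.2912<0$, so we may take $e=e_*$.
Since $16/e_*+7/3=8$ and $e_*>2.8$, the left-hand side is then at least
\[
5-32t+44.4\,t^2+32t^3-32t^4 .
\]
This polynomial is convex on $[0,0.3]$. At $t=0.3$, its value is exactly $0.0008$ and its derivative is exactly $-0.176$.
Hence it is positive on the interval. This proves (\ref{eq:scalar}).

Now let $a$ and $b$ be as in the lemma, so that $a<b$. Put
\[
e=v(b)>0,\quad n=-v(a)\ge0,\quad c=3-\eps,\quad t=\frac a{a+b},\quad B=(1+\eps)b^2+2(1-\eps)ab .
\]
By (\ref{eq:v}),
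\[
\frac{c-n}{c+e}=\frac ab\cdot\frac{(1+\eps)a+2(1-\eps)\mu}{(1+\eps)b+2(1-\eps)\mu}\ge\frac{ca^2}{B},
\]
because the second factor is nondecreasing in $\mu$, and $\mu\ge a$. Rearranging gives
\[
n\,\frac Bc\le B-(c+e)a^2=(a+b)^2(1-4t^2-et^2)+\eps(b-a)^2 .
\]
On the other hand, $b(b+2a)=(1-t^2)(a+b)^2$ and $4b/c\ge b-a$, so
\[
\frac Bc=\frac{b(b+2a)}3+\frac{4\eps\,b(b-a)}{3c}\ge\frac{1-t^2}3\,Q(a,b).
\]
Combine these two bounds with (\ref{eq:scalar}), $h\le1$ and $1-t^2\ge3/4$. We get
\[
h(e)\,n\,Q(a,b)\le8(a+b)^2(1-2t)^2+4\eps(b-a)^2=(8+4\eps)(b-a)^2 .
\]
\end{pf}

\begin{pf}[Proof of Lemma~\ref{le:B}]
For $1<b\le\sqrt2$, both $(b^2-1)/(b^2-a^2)$ and $Q(a,b)$ increase with $b$.
For $b\ge\sqrt2$, the ratio
\[
\frac{Q(a,b)}{b^2-a^2}=(1-\eps)\frac{b+a}{b-a}+2\eps\,\frac{b^2+a^2}{b^2-a^2}
\]
is nonincreasing in $b$. So we may take $b=\sqrt2$, and it suffices to check that
\[
(1-a^2)(2+a^2)\le2-a^2\qquad\text{and}\qquad(1-a^2)(\sqrt2+a)\le1.6(\sqrt2-a).
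\]
The first inequality is immediate.
For the second, use $a-a^3\le2/(3\sqrt3)<0.385$ and $\sqrt2>1.41$. The difference between the two sides is
\[
a^3+\sqrt2\,a^2-2.6a+0.6\sqrt2\ \ge\ 1.41a^2-1.6a+0.461 .
\]
This is positive, because $1.6^2=2.56<4\cdot1.41\cdot0.461$.
\end{pf}

\end{document}
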